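# Limits of Additive Quantization for Heavy-tailed Gradients in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For gradients with a power-law tail of index $\gamma>3$, Yan, Li, Xiao, Hou and Song obtain $b$-bit quantization error $O(2^{-2\kappa b})$. The exponent is $\kappa_U=\frac{\gamma-3}{\gamma-1}$ for truncated uniform quantization and $1$ for non-uniform quantization. Only the uniform scheme allows messages to be added before decoding. We study how far its exponent can be improved while keeping this property, when a message may be split into separately summed integer fields. With $o(b)$ fields, no improvement is possible. With a linear number of fields, an explicit construction beats $\kappa_U$ for every $\gamma$, but no scheme reaches exponent $1$. As $\gamma\downarrow3$, the best exponent is $(\frac12+o(1))\,\kappa_U\log_2(1/\kappa_U)$. The construction uses coin-weighing designs, and the converse extracts a multi-user adder-channel code from any accurate quantizer.

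## I. Introduction

In distributed stochastic gradient descent (DSGD), the server needs only the sum of the clients' gradients. It is therefore useful if quantized messages can be added directly, by a collective operation or by the channel, and decoded once. Uniform quantization allows this, because its decoder is affine.

Heavy tails make uniform quantization expensive. Yan et al. [1] model the gradient density by a tail proportional to $|g|^{-\gamma}$, with $3<\gamma\le5$. With $s=2^b-1$ intervals, their truncated uniform quantizer has error $O(s^{-2\kappa_U})$. Their non-uniform bound is $O(s^{-2})$, since the factor $Q_N(\alpha)$ in their Theorem 2 has order $\alpha^{-2}$. The order $s^{-2}$ is optimal among all quantizers [2]. However, indices into a general non-uniform codebook cannot be added.

Existing systems keep to integer grids [3], translate indices through a table before adding [4], or decode and requantize along the way [5]. Codebooks that are non-uniform but linear in the message bits are used in network compression [6] and in coding for noisy channels [7]. We know of no earlier result showing that such codebooks can beat $\kappa_U$ on power-law sources, or that they must fall short of exponent $1$.

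This paper makes four contributions.

(1) We prove that $\kappa_U$ is the optimal exponent for additive quantizers with $o(b)$ fields.

(2) For every $\mu\in(0,1]$ and $\gamma>3$, we construct a quantizer with at most $\mu b$ fields and a larger exponent, and we bound its convergence error.

(3) We prove that the exponent of every additive quantizer stays below $1$ by a margin depending only on $\gamma$.

(4) We determine the largest improvement as $\gamma\downarrow3$, including its leading constant. It multiplies the exponent by $(\frac\mu2+o(1))\log_2(1/\kappa_U)$.

Several tools come from earlier work. The blocks in the construction adapt Lindström's Möbius-function method for coin weighing [8]. The converse uses the entropy count for the multi-user adder channel [9] and a sharp sumset inequality [10], [11]. Its injectivity step is a multi-scale version of an observation on subset sums by Nederlof et al. [12], also used by Jain, Sah and Sawhney [13].

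## II. Problem Formulation

As in [1], $N$ equally weighted clients minimize $F:\mathbb R^d\to\mathbb R$. At round $t$, client $i$ computes a gradient $\boldsymbol g_t^{(i)}$ from a batch of size $B$ and quantizes it element by element. The server then sets
$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac\eta N\sum_i\hat{\boldsymbol g}_t^{(i)}.$$

**Assumption 1 (Bounded Variance).** Given the past, the clients' gradients are independent, their means average to $\nabla F(\boldsymbol\theta_t)$, and each has total variance at most $\sigma^2/B$.

**Assumption 2 (Smoothness).** $F$ is $\nu$-smooth and bounded below by $F^*$.

We choose units so that the power-law tail begins at $1$. Thus the model density of a gradient element satisfies
$$p(g)=c_0|g|^{-\gamma}\quad\text{for }|g|>1,\qquad c_0>0,\quad\gamma>3.\tag{1}$$
The constructions need only the consequence
$$\mathbb P(|g|>x)\le x^{1-\gamma}\qquad(x\ge1).\tag{2}$$
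Throughout, $\log$ has base 2, and
$$\beta=\frac{\gamma-3}{2},\qquad r=1+\beta=\frac{\gamma-1}2,\qquad \kappa_U=1-\frac1r.$$

**Definition 1 (Additive quantizer).** A $(b,m)$ additive quantizer has at most $m$ *fields*, of integer lengths $b_f\ge1$ with $\sum_f b_f\le b$. An arbitrary, possibly randomized, encoder maps $g$ to a message $z\in\prod_f\{0,\dots,2^{b_f}-1\}$. The decoder is
$$\hat g=a_0+\langle a,z\rangle$$
with real coefficients. Its values form the codebook $\mathcal L$.

The server obtains $\sum_i\hat g_i$ from $\sum_i z_i$. The case $m=1$ is uniform quantization. The case $m=b$ is binary-coded quantization [6], which contains all the other cases because a field can be split into bits.

A server that sees only $\sum_i z_i$ could also decode nonlinearly. The next lemma, in the spirit of classical conditional limit theorems [14], shows that this gains nothing as $N\to\infty$.

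**Lemma 1.** *Fix an encoder with finitely many messages in $\mathbb Z^m$, and let $(g_i,z_i)$ be i.i.d. with $\mathbb Eg^2<\infty$. Then*
$$\lim_{N\to\infty}N\inf_\psi\mathbb E\Big[\psi\Big(\sum_iz_i\Big)-\frac1N\sum_ig_i\Big]^2=\min_{a_0,a}\mathbb E\,[a_0+\langle a,z\rangle-g]^2 .$$

All proofs are in the Appendix.

Let $D(b,m)$ be the infimum of $\mathbb E(\hat g-g)^2$ over $(b,m)$ additive quantizers, for $g\sim p$. The term $\mathcal E_{TQ}$ minimized in [1] is a bound on $d/N$ times this mean squared error. For i.i.d. clients, writing $e=\hat g-g$,
$$\mathbb E\Big[\frac1N\sum_i(\hat g_i-g_i)\Big]^2=\frac{\operatorname{Var}e}{N}+(\mathbb Ee)^2\ge\frac{D(b,m)}N.$$
Lower bounds on $D$ therefore apply to the actual aggregation error.

For $\mu\in(0,1]$, define the optimal exponents
$$\underline\kappa(\mu)=\liminf_{b\to\infty}\frac{-\log D(b,\mu b)}{2b},\qquad \overline\kappa(\mu)=\limsup_{b\to\infty}\frac{-\log D(b,\mu b)}{2b}.$$

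## III. Additive Quantizer for Heavy-Tail Gradients

A large gradient does not need accurate low-order digits. The construction exploits this by letting the same bits carry a low digit for small inputs and a high digit for large ones, under a single affine decoder.

### A. Multi-Level Quantizer

**Definition 2 (Block).** A block of length $\ell$ with radices $2\le q_1\le\dots\le q_h$, where $h\ge2$, consists of linear forms $\phi_1,\dots,\phi_h$ on $\mathbb R^\ell$ and digit sets $I_1,\dots,I_h$ with two properties.

- Each $I_j$ consists of $q_j$ consecutive integers and contains $0$. For $j\ge2$, it is symmetric about $0$.
- For each *level* $j$ and each $v\in I_j$, some $z\in\{0,1\}^\ell$ has $\phi_j(z)=v$ and $\phi_i(z)=0$ for all $i>j$.

Setting one digit may corrupt the lower digits of the block, but it leaves the higher ones at zero.

**Lemma 2.** *For every $k\ge1$ there is a block of length $2^k$ whose levels are the sets $A\subseteq\{1,\dots,k\}$, ordered by size. The radix is $2$ for $A=\emptyset$ and $2^{|A|}+1$ otherwise. Deleting levels gives another block, provided at least two remain.*

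For $k=1$, the forms are $z_1$ and $z_2-z_1$. The words $00$ and $11$ carry a low binary digit. The words $01$ and $10$ carry a high digit $\pm1$.

**Lemma 3.** *Fix a block and integers $n\ge1$, $u\ge0$, with $u=0$ unless $h=2$. Put*
$$R=2^uq_1^n,\qquad \Pi=2^u(q_1\cdots q_h)^n .$$
*For every $\delta\in[1/R,1]$ there is an $(n\ell+u,\,n\ell+1)$ additive codebook $\mathcal L$ such that*
$$\operatorname{dist}(x,\mathcal L)\le C_1\delta(1+|x|)\qquad\text{for }|x|\le\delta\Pi/2.\tag{3}$$
*The constant $C_1$ depends only on the block.*

For example, $k=1$, $n=2$ and $u=0$ give, up to scale,
$$\{\pm3\pm4\pm10\pm12\}=\pm\{1,3,5,9,15,21,23,29\}.$$
This codebook has the central spacing of the uniform 4-bit codebook $\pm\{1,3,\dots,15\}$ and nearly twice its range.

We combine these codebooks with the truncation and stochastic rounding of [1], using
$$\delta=\max\{R^{-1},\Pi^{-\kappa_U}\},\qquad \alpha=\tfrac18\delta^{-1/\beta}.\tag{4}$$

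**Algorithm 1 (one gradient element).**

1. Each client truncates $g$ to $y\in[-\alpha,\alpha]$ and sets $w=2C_1\delta(1+|y|)$.
2. It applies Lemma 3 at $y-w$ and $y+w$ to obtain codewords $l^-\le y\le l^+$.
3. It sends the message of $l^-$ or $l^+$, chosen at random so that the decoded mean is $y$.
4. The server receives $Z=\sum_iz_i$ and uses $a_0+\langle a,Z\rangle/N$ in its update.

### B. Performance Analysis

**Lemma 4.** *Let $\delta$ in (4) be small enough that $2C_1\delta\le1$ and $\alpha\ge1$. Under (2), Algorithm 1 satisfies $\mathbb E(\hat g-g)^2\le C\delta^2$.*

*Suppose also that Assumptions 1 and 2 hold, that $\eta\le1/\nu$, and that every gradient element satisfies (2) given the past. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2\le\frac{2[F(\boldsymbol\theta_0)-F^*]}{T\eta}+\frac{\sigma^2}{NB}+Cd\Big(\frac{\delta^2}N+\delta^4\Big).$$
*Here $C$ depends only on $\gamma$ and the block.*

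The first two terms are the DSGD error of [1]. The $\delta^4$ term bounds the squared truncation bias. That bias vanishes in the symmetric model of [1], but in general it does not average out over clients; see also [15].

## IV. Optimal Quantizer Parameter Design

### A. Achievable Exponents

By Lemma 4, the construction has error $O(\delta^2)$, where
$$\log(1/\delta)=\min\{\log R,\ \kappa_U\log\Pi\}.\tag{5}$$
A uniform quantizer spans only $2^b$ steps. The gain comes from having $\Pi$ exponentially larger than $2^b$.

**Theorem 1.** *For all $\gamma>3$ and $\mu\in(0,1]$,*
$$\underline\kappa(\mu)\ \ge\ \min\Big\{\kappa_U\Big(1+\frac\mu2\log\frac32\Big),\ \frac{\beta\log3}{1+\beta\log3}\Big\}\ >\ \kappa_U .$$

### B. Lower Bounds on the Error

An accurate codebook needs many well-separated points at each of several scales. Additivity then forces the corresponding messages to form a uniquely decodable code. Write $KS$ for the $K$-fold sumset $S+\dots+S$.

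**Lemma 5.** *Assume (1), and fix integers $J\ge2$ and $K\ge1$. There are $c,\delta_0>0$, depending only on $c_0,\gamma,J,K$, with the following property. Every additive quantizer with $\mathbb E(\hat g-g)^2\le\delta^2\le\delta_0^2$ has message sets $S_0,\dots,S_{J-1}$ such that*
$$|S_j|\ge c\,\delta^{-r^{-j}}$$
*and addition is injective on $KS_0\times S_1\times\dots\times S_{J-1}$.*

**Theorem 2.** *Assume (1). For all integers $J\ge2$ and $K\ge1$,*
$$\frac12\log\frac1{D(b,m)}\le\frac{\kappa_U}{1-r^{-J}}\Big(b+\frac m2\log\frac{\pi eJ}2\Big)+O(1),\tag{6}$$
*where the last term depends only on $c_0,\gamma,J$, and*
$$\overline\kappa(1)\le\frac{\log(K+J)}{\log(K+1)+\sum_{j=1}^{J-1}r^{-j}}.\tag{7}$$
*In particular:*

*(a) If $1\le m=o(b)$, then $D(b,m)=2^{-2(\kappa_U+o(1))b}$.*

*(b) For every $\gamma>3$, we have $\overline\kappa(1)<1$.*

Theorem 1 and part (a) show that a linear number of fields is both necessary and sufficient to improve the uniform exponent of [1]. Part (b) shows that no additive quantizer matches the non-uniform exponent.

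### C. The Heaviest Tails

As the tail approaches the boundary of finite variance, the construction and the converse agree to leading order.

**Theorem 3.** *Assume (1), and suppose $L:=\log\frac{\gamma-1}{\gamma-3}\ge3$. For every $\mu\in(0,1]$,*
$$\boxed{\ \frac\mu2L-2\ \le\ \frac{\underline\kappa(\mu)}{\kappa_U}\ \le\ \frac{\overline\kappa(\mu)}{\kappa_U}\ \le\ \frac\mu2\,(L+\log\ln L)+5.\ }$$
*Hence, for fixed $\mu$, both exponents equal $(\frac\mu2+o(1))\,\kappa_U\log(1/\kappa_U)$ as $\gamma\downarrow3$.*

Thus, at high accuracy and for $\gamma$ near $3$, the best additive quantizer uses a fraction $(2+o(1))/L$ of the bits that truncated uniform quantization needs for the same error.

## V. Numerical Values

The table evaluates the bounds at $\mu=1$. These are values of the proved exponents, not training measurements.

| $\gamma$ | Uniform [1] | Additive, achieved | Additive, at most | Non-uniform [1] |
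|---|---|---|---|---|
| 5 | 0.500 | 0.613 | 0.872 | 1 |
| 4 | 0.333 | 0.430 | 0.766 | 1 |
| 3.5 | 0.200 | 0.258 | 0.621 | 1 |
| 3.1 | 0.048 | 0.099 | 0.252 | 1 |

The first three rows use Theorem 1, and (7) with $K=15$ and $J=4,7,11$ respectively. The last row uses (5) for the block with $k=4$ and the empty level deleted, and (6) with $J=60$.

## VI. Conclusion

For power-law gradients, adding messages before decoding strictly lowers the achievable error exponent. Truncated uniform quantization has the best exponent when there are few fields. With many fields, the exponent can be multiplied by a factor that is unbounded as $\gamma\downarrow3$, and Theorem 3 gives its exact growth.

The exact exponent at fixed $\gamma$ and $\mu>0$ remains open. The results concern element-wise quantizers at large $b$, and they count the bits sent by each client. Storing the field sums can take up to $b+m\lceil\log N\rceil$ bits.

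## VII. Appendix

### A. Proof of Lemma 1

Let $e_i=g_i-a_0-\langle a,z_i\rangle$ be the least-squares residual, and put $\zeta(z)=\mathbb E[e\mid z]$. Then $\zeta$ is bounded, $\mathbb E\zeta(z)=0$ and $\mathbb E[\zeta(z)z]=0$.

With $Z=\sum_iz_i$, the expression under the limit equals $\mathbb Ee^2-\mathbb EW_N^2$, where
$$W_N=\mathbb E\Big[N^{-1/2}\sum_i\zeta(z_i)\,\Big|\,Z\Big]=\sqrt N\,\mathbb E[\zeta(z_1)\mid Z].$$
By Jensen's inequality, $\sup_N\mathbb EW_N^4<\infty$. It therefore suffices to prove $\mathbb E|W_N|\to0$.

If $z$ is constant, then $W_N=0$. Otherwise, subtract a support point and pass to a basis of the lattice that the support generates. We may then assume that the support contains $0$ and generates $\mathbb Z^m$, possibly with a smaller $m$.

The covariance of $z$ is now nonsingular, and its characteristic function has modulus below $1$ on $[-\pi,\pi]^m\setminus\{0\}$. On this cube we therefore have
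$$|\mathbb Ee^{\mathrm i\langle\omega,z\rangle}|\le e^{-c|\omega|^2},\qquad |\mathbb E\zeta(z)e^{\mathrm i\langle\omega,z\rangle}|\le C|\omega|^2.$$
The second bound uses the two orthogonality relations. Fourier inversion gives, uniformly in $y$,
$$|\mathbb E[\zeta(z_1)\mathbf 1\{Z=y\}]|\le C\int|\omega|^2e^{-c(N-1)|\omega|^2}\,d\omega=O(N^{-m/2-1}).$$

For $M\ge1$, the ball $|y-\mathbb EZ|\le M\sqrt N$ contains $O(M^mN^{m/2})$ lattice points. It contributes $O(M^mN^{-1/2})$ to $\mathbb E|W_N|$. Its complement contributes $O(1/M)$, by the Chebyshev and Cauchy–Schwarz inequalities. Let $N\to\infty$ and then $M\to\infty$. ∎

### B. Proof of Lemma 2

Index the $2^k$ bits by the subsets $S\subseteq\{1,\dots,k\}$, and define
$$\phi_A(z)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}z_S.$$
Fix $A$. Choose the bits $z_S$ freely for $S\subseteq A$, and extend by $z_S=z_{S\cap A}$.

If $A=\emptyset$, the form $\phi_A$ takes the values $0$ and $1$. Otherwise it has $2^{|A|-1}$ coefficients of each sign, so it takes every integer value in $[-2^{|A|-1},2^{|A|-1}]$.

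Any later level $A'$ contains an element $i\notin A$. The terms of $\phi_{A'}(z)$ indexed by $S$ and $S\cup\{i\}$ cancel in pairs, so $\phi_{A'}(z)=0$. Deleting levels preserves these properties. ∎

### C. Proof of Lemma 3

**The decoder.** Take $n$ copies of the block, with each bit as its own field. If $u>0$, add one ordinary field of $u$ bits. List the digits from least to most significant:

- level 1 of blocks $1,\dots,n$;
- the ordinary field, if present, as one digit of radix $2^u$;
- level 2 of blocks $1,\dots,n$, then level 3, and so on.

For position $i$, let $P_i$ be the product of all earlier radices. Let $\bar v_i$ be the midpoint of its digit set, and let $f_i(z)$ be its linear form. For the ordinary field, this form is the value of the field. Define
$$\hat g(z)=\delta\sum_iP_i\,(f_i(z)-\bar v_i).$$

Between consecutive levels of one block, the place value is multiplied by $n$ radices, each at least $q_1$. Between levels 1 and 2, it is also multiplied by $2^u$. Since $u=0$ when $h>2$, the place values of consecutive levels of a block always differ by a factor of at least $R$.

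**The encoder.** As the $v_i$ range over their digit sets, the numbers $\sum_iP_i(v_i-\bar v_i)$ form the unit-spaced grid from $-(\Pi-1)/2$ to $(\Pi-1)/2$. Given $|x|\le\delta\Pi/2$, choose a grid point
$$X=\sum_iP_i(v_i-\bar v_i)\qquad\text{with}\quad|\delta X-x|\le\delta/2.$$
Set the ordinary field to its digit. In each block, select the highest level whose digit is nonzero, or level 1 if there is none. Realize that digit as in Definition 2.

**The error.** We can have $f_i(z)\ne v_i$ only if a higher position $i'$ in the same block has $v_{i'}\ne0$.

In that case, all positions from $i'$ upward have symmetric digit sets. If $i^*\ge i'$ is the highest position with a nonzero digit, then
$$|X|\ge P_{i^*}-\frac{P_{i^*}-1}2\ge\frac{P_{i'}}2\ge\frac{RP_i}2.$$
So every incorrect position has $P_i\le2|X|/R$. Place values at least double at each step, so the incorrect positions have total place value at most $4|X|/R$.

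Each digit error is at most $C_0=2\max_{j,z}|\phi_j(z)|$. Since $1/R\le\delta\le1$,
$$|\hat g(z)-x|\le\frac\delta2+\frac{4C_0\,\delta|X|}R\le\frac\delta2+4C_0\delta(1+|x|).$$
Take $C_1=4C_0+1$. ∎

### D. Proof of Lemma 4

From (4) and $1/\kappa_U=1+1/\beta$, we get $\delta\Pi/2\ge\delta^{-1/\beta}/2=4\alpha$.

For $|y|\le\alpha$ we have $w\le1+|y|$. Hence $|y\pm w|\le3\alpha$ and $1+|y\pm w|\le2(1+|y|)$. By (3), each of the points $y\pm w$ has a codeword within distance $w$. Thus
$$y-2w\le l^-\le y\le l^+\le y+2w.$$
The rounding is unbiased for $y$, with variance $(y-l^-)(l^+-y)\le4w^2$. By (2), $\mathbb E(1+|g|)^2$ is bounded in terms of $\gamma$. The expected rounding variance is therefore $O(\delta^2)$.

Integrating (2) gives
$$\mathbb E(|g|-\alpha)_+^2\le\frac{2\alpha^{3-\gamma}}{\gamma-3}=O(\delta^2),\qquad \mathbb E(|g|-\alpha)_+\le\frac{\alpha^{2-\gamma}}{\gamma-2}=O(\delta^2).$$
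The first estimate completes the bound on the mean squared error. The second bounds the bias.

For the convergence bound, condition on the past and let $\bar{\boldsymbol g}_t$ be the decoded average. Truncation is 1-Lipschitz, so it does not increase variance. Independence across clients then gives
$$\mathbb E\|\bar{\boldsymbol g}_t-\nabla F(\boldsymbol\theta_t)\|^2\le\frac{\sigma^2}{NB}+\frac{Cd\delta^2}N+Cd\delta^4.$$
Smoothness and $\eta\le1/\nu$ give the standard descent inequality
$$F(\boldsymbol\theta_{t+1})\le F(\boldsymbol\theta_t)-\frac\eta2\|\nabla F(\boldsymbol\theta_t)\|^2+\frac\eta2\|\bar{\boldsymbol g}_t-\nabla F(\boldsymbol\theta_t)\|^2.$$
Take expectations and sum over $t$. ∎

### E. Proof of Theorem 1

Use the block with $k=1$, whose radices are $(2,3)$. Put
$$\tau^*=\frac1{1+\beta\log3},\qquad\tau=\min\{\mu/2,\tau^*\},\qquad n=\lfloor\tau b\rfloor-1,\qquad u=b-2n.$$
For large $b$, this uses $b$ bits and at most $\mu b$ fields. Moreover,
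$$\log R=b-n,\qquad\log\Pi=b+n\log\tfrac32.$$
By (5), the exponent is at least $\min\{1-\tau,\ \kappa_U(1+\tau\log\frac32)\}$.

The first expression decreases in $\tau$ and the second increases. At $\tau^*$, both equal $\beta\log3/(1+\beta\log3)$. Since $0<\tau\le\tau^*$, the minimum is the second expression. It equals the stated bound and exceeds $\kappa_U$. ∎

### F. Proof of Lemma 5

**The scales.** Define $x_{-1}=\delta$ and $x_j=(x_{j-1}/\delta)^{1/r}$. Then $x_0=1$, and for $j\ge0$,
$$\delta x_j^r=x_{j-1},\qquad x_j/x_{j-1}=\delta^{-r^{-j}}.$$
Set
$$\Lambda=\max\big\{(2^{\gamma+1}/c_0)^{1/2},\ 3(K+J)\big\},\qquad w_j=\Lambda x_{j-1}.$$
Choose $\delta_0<1$ so small that $w_j\le x_j$ for all $0\le j<J$ whenever $\delta\le\delta_0$.

**Many codewords at each scale.** Whatever the encoder does, $|\hat g-g|\ge\operatorname{dist}(g,\mathcal L)$. On $(x_j,2x_j]$ the density is at least $c_0(2x_j)^{-\gamma}$. Since $\gamma=2r+1$,
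$$\int_{x_j}^{2x_j}\operatorname{dist}(g,\mathcal L)^2\,dg\le\frac{2^\gamma}{c_0}\delta^2x_j^\gamma=\frac{2^\gamma}{c_0}x_{j-1}^2x_j\le\frac{w_j^2x_j}2.$$
By Markov's inequality, a set $G_j\subseteq[x_j,2x_j]$ of length at least $x_j/2$ lies within distance $w_j$ of $\mathcal L$. The codewords involved belong to $[0,3x_j]$.

Take a maximal subset of $\mathcal L\cap[0,3x_j]$ with pairwise distances at least $w_j$. Let $S_j$ contain one message for each of its points. The intervals of radius $2w_j$ about these points cover $G_j$, so
$$|S_j|\ge\frac{x_j}{8w_j}=\frac{\delta^{-r^{-j}}}{8\Lambda}.$$

**Injectivity.** Suppose that two tuples $(z_j)$ and $(z'_j)$ in $KS_0\times S_1\times\dots\times S_{J-1}$ have the same sum. If they differ at a positive index, let $j$ be the largest one. Then $z_j-z_j'=\sum_{i<j}(z_i'-z_i)$. Applying $\langle a,\cdot\rangle$ gives
$$w_j\le|\langle a,z_j-z_j'\rangle|\le3Kx_0+3\sum_{i=1}^{j-1}x_i<3(K+J)x_{j-1}\le w_j,$$
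which is impossible. So the tuples agree at all positive indices, and hence also at index $0$. ∎

### G. Proof of Theorem 2

Take any $(b,m)$ additive quantizer, and let $\delta^2$ be its mean squared error. If $\delta>\delta_0$, the bounds on $\log(1/\delta)$ below hold after enlarging their constants. Otherwise we apply Lemma 5.

**Proof of (6).** Take $K=1$, and let the $Z_j$ be independent and uniform on $S_j$. Put $V=\sum_jZ_j$. By injectivity and subadditivity of entropy,
$$\sum_j\log|S_j|=H(V)\le\sum_fH(V_f).$$
Each $V_f$ is integer-valued, with variance at most $J(2^{b_f}-1)^2/4$. Adding an independent uniform variable on $[-\frac12,\frac12]$ gives a variable with differential entropy $H(V_f)$. The Gaussian maximum-entropy bound therefore yields
$$H(V_f)\le\frac12\log\Big(2\pi e\big(\operatorname{Var}V_f+\tfrac1{12}\big)\Big)\le b_f+\frac12\log\frac{\pi eJ}2.$$
Since $\sum_{j=0}^{J-1}r^{-j}=(1-r^{-J})/\kappa_U$, we obtain
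$$\frac{1-r^{-J}}{\kappa_U}\log\frac1\delta\le b+\frac m2\log\frac{\pi eJ}2+O(1).$$
This holds for every quantizer, which proves (6).

**Proof of (7).** Split all fields into bits, so that $S_j\subseteq\{0,1\}^b$. We use the following theorem of [10]; see also [11, Theorem 1.4]. For all $A_1,\dots,A_K\subseteq\{0,1\}^b$,
$$|A_1+\dots+A_K|\ge\big(|A_1|\cdots|A_K|\big)^{\log(K+1)/K}.$$
In particular, $|KS_0|\ge|S_0|^{\log(K+1)}$.

The sums in Lemma 5 are distinct and lie in $\{0,\dots,K+J-1\}^b$. Hence
$$|S_0|^{\log(K+1)}\prod_{j=1}^{J-1}|S_j|\le(K+J)^b.$$
Taking logarithms gives
$$\Big(\log(K+1)+\sum_{j=1}^{J-1}r^{-j}\Big)\log\frac1\delta\le b\log(K+J)+O(1),$$
which proves (7).

**Part (a).** Divide (6) by $b$, let $b\to\infty$, and then let $J\to\infty$. This bounds the exponent by $\kappa_U$. Conversely, the uniform quantizer on $[-\alpha,\alpha]$ has one field and error $O(\alpha^24^{-b}+\alpha^{3-\gamma})$. As in [1], the choice $\alpha=2^{b/r}$ attains $\kappa_U$.

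**Part (b).** In (7), take $J=2$ and choose $K$ so large that $\log\frac{K+2}{K+1}<1/r$. ∎

### H. Proof of Theorem 3

Note that $\kappa_U=2^{-L}$.

**Lower bound.** The claim is trivial for $L\le4$. Otherwise put $k=\lfloor L\rfloor-1\ge3$. Use the block of Lemma 2, keeping only the levels with $|A|\ge k/4$.

For a uniformly random subset $A$, the size $|A|$ has mean $k/2$ and variance $k/4$. Chebyshev's inequality gives $\mathbb P(|A|<k/4)\le4/k$. The deleted levels therefore contribute at most $1$ to $\mathbb E|A|$, and
$$\log q_1\ge\frac k4,\qquad\sum_j\log q_j\ge\sum_{|A|\ge k/4}|A|\ge2^k\Big(\frac k2-1\Big).$$
Take $u=0$ and $n=\lfloor(\mu b-1)/2^k\rfloor$. This uses at most $b$ bits and at most $\mu b$ fields. By (5),
$$\underline\kappa(\mu)\ge\mu\min\Big\{\frac k{2^{k+2}},\ \kappa_U\Big(\frac k2-1\Big)\Big\}.$$
Since $2^{k+1}\le1/\kappa_U$, the first entry is at least $\kappa_Uk/2$, so the minimum is the second. Using $k\ge L-2$,
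$$\frac{\underline\kappa(\mu)}{\kappa_U}\ge\mu\Big(\frac L2-2\Big)\ge\frac\mu2L-2.$$

**Upper bound.** In (6), take $J=\lceil2^L\ln L\rceil\le2^{L+1}\ln L$. Then $r^{-J}=(1-\kappa_U)^J\le1/L$. Hence
$$\frac{\overline\kappa(\mu)}{\kappa_U}\le Y+\frac Y{L-1},\qquad\text{where }Y=1+\frac\mu2\big(L+\log\ln L+\log(\pi e)\big).$$
We have $1+\frac12\log(\pi e)<2.55$. For $L\ge3$ we also have $\log\ln L\le L-2$, so $Y\le L+1.55$ and $Y/(L-1)<2.3$. The bound is therefore at most $\frac\mu2(L+\log\ln L)+5$. ∎
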